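# Trading Examples for Machines: The Power of Equal-Weight Ensembles of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much can be gained by averaging kernel machines whose kernels are fixed in advance and which are trained separately on the same data. When one of $N$ independent uniform bits determines the label, every single kernel machine needs $\Omega(N)$ examples, and so does every fixed combination of least-squares machines. We prove that the best equal-weight average of $T\le N$ support vector machines (SVMs) needs $\Theta(N/T+\log N)$. At fixed accuracy and up to logarithms, the upper bound extends to every class of $N$ classifiers, under any distribution and any noise. This follows from a simulation theorem: $T$ SVMs can run $T$ arbitrary Boolean circuits using a number of examples that does not depend on $T$. On a finite domain, sufficiently many machines imitate any learning algorithm that treats the two labels symmetrically. These results use specially designed kernels that also read an independent random tag attached to each input. For uniform continuous features we also prove an exponential separation with ordinary polynomial kernels and no tags.

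## 1. Introduction

Kernel machines and voting methods each have a mature theory, including sharp margin bounds (Larsen & Schalburg, 2025; Hanneke & Kontorovich, 2026) and assumption-free stability of bagging (Soloff et al., 2024). Less is known about what their combination achieves. Evgeniou et al. (2000) bounded the leave-one-out error of fixed combinations of kernel machines, and found experimentally that tuned ensembles and tuned single SVMs perform alike. They left open when an ensemble is better, and suggested problems with irrelevant features, with a different kernel for each machine, as a candidate.

Later theory, largely for the square loss, has mostly found that such ensembles behave like a single regularized machine (LeJeune et al., 2020; Patil & Du, 2023; Dern et al., 2025; Ruben et al., 2025). We show that ensembles of SVMs can behave very differently.

Given independent examples $(x_i,y_i)$, $i=1,\dots,n$, with $y_i=\pm1$, a kernel machine returns the minimizer of

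$$\tfrac12\|f\|_K^2+\sum_{i=1}^n V(y_if(x_i)).\tag{1}$$

The SVM has $V(z)=C(1-z)_+$ and the least-squares machine has $V(z)=C(1-z)^2$. There is no separate threshold. An *equal-weight ensemble* is

$$F(x)=\frac1T\sum_{t=1}^T f^{(t)}(x),\tag{2}$$

where $f^{(t)}$ is the real-valued solution of (1) for a kernel $K^{(t)}$ chosen before the data are seen. The error of $F$ is $\operatorname{err}(F)=P(yF(x)\le0)$.

We say that inputs are *tagged* if every training and test input has one more coordinate $u$, uniform on $[0,1]$ and independent of $(x,y)$, which the kernels may read. A tag is simply one more irrelevant feature. Our lower bounds allow tags. Throughout, $0<\varepsilon,\delta\le1/2$, and $c$ is a sufficiently large absolute constant.

Section 2 determines how many examples $T$ machines need to find one relevant feature. Section 3 proves the simulation theorem and applies it to arbitrary finite classes with noise. Section 4 treats other losses and an unlimited number of machines. Section 5 compares the results with earlier work.

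## 2. Sample Complexity of Kernel Machine Ensembles

In the *one-feature problem*, $x$ is uniform on $\{-1,1\}^N$ or on $[-1,1]^N$, and $y=\operatorname{sign}(x_j)$ for an unknown coordinate $j$.

We start from the known obstacle to learning such problems with kernels: the solution lies in a small linear space that does not depend on the labels (Warmuth & Vishwanathan, 2005; Kamath et al., 2020). We include a proof for the classification error.

**Theorem 2.1** *Suppose that, once the training inputs and tags are fixed, the outputs of a learner for all labelings lie in a linear space of dimension at most $D\le N$. Then its expected error on the one-feature problem, averaged over $j$, is at least*

$$\frac12-\sqrt{\frac{D\ln(eN/D)}{2N}}.\tag{3}$$

*For an arbitrary learner this average is at least $\frac12-\frac12\sqrt{2^n/N}$.*

**Proof:** Fix the training inputs and tags, and any internal randomness. The output for target $j$ is $F_j=\langle a_j,\Psi\rangle$, where $\Psi$ maps inputs to $\mathbb R^D$. Put $s_j=1$ where $F_j>0$ and $s_j=-1$ elsewhere. By Sauer's lemma the vector $s=(s_j)$ takes at most $(eN/D)^D$ values as the test input varies.

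The vector $\xi=(\operatorname{sign}x_j)$ is uniform on the cube. The average accuracy is at most $\frac12+\frac1{2N}E\max_s\langle s,\xi\rangle$. The sub-Gaussian maximal inequality bounds this expectation by $\sqrt{2ND\ln(eN/D)}$, which gives (3).

For the second claim, there are at most $2^n$ distinct functions $s_j$. If one of them serves $k$ targets, its correlations with these targets sum to at most $\sqrt k$, by Bessel's inequality. By Cauchy–Schwarz, the sum over all targets is at most $\sqrt{2^nN}$. □

By (3), error $1/4$ requires $D>N/40$. Three cases are of interest.

- A single machine lies in the span of the functions $K(x_i,\cdot)$, so $D\le n$, or $n+1$ with a threshold. The same holds for bagging with one kernel.
- A fixed combination of least-squares machines is linear in $(y_1,\dots,y_n)$. Hence $D\le n$, however many kernels it uses.
- Any linear combination of $T$ kernel machines, even with learned coefficients and thresholds, has $D\le nT+1$.

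Only the third case leaves room for a gain. Equal weights might seem unable to use it, since $T-1$ useless machines vote against one useful machine. The next theorem shows that a useless SVM can be made nearly silent.

Let $\phi_1,\dots,\phi_T$ be feature maps of dimension at most $D$, with $\|\phi_t(x)\|\le B$. On tagged inputs define

$$K^{(t)}\big((x,u),(x',u')\big)=\omega(u)\omega(u')\langle\phi_t(x),\phi_t(x')\rangle,\qquad 
\omega(u)=\begin{cases}1&u\le 1/2,\\ M&u>1/2.\end{cases}\tag{4}$$

**Theorem 2.2** *Suppose that for some $t^*$ there is $w^*$ with $\|w^*\|\le1$ and $y\langle w^*,\phi_{t^*}(x)\rangle\ge1$ almost surely. Suppose also that for every $t\ne t^*$ and every unit vector $w$,*

$$P\big(y\langle w,\phi_t(x)\rangle\le-\gamma\big)\ge\gamma>0 .$$

*Take $C=1$, $M=16TB/\gamma^2$ and*

$$n\ge c\left(\frac{D+\ln(T/\delta)}{\gamma^2}+\frac{D\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}\right).$$

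*Then, with probability at least $1-\delta$, the equal-weight ensemble of SVMs with kernels (4) has error at most $\varepsilon$.*

The proof uses two standard facts about a class of sets of VC dimension $d$, each valid with probability $1-\delta$. All empirical frequencies are within $O(\sqrt{(d+\ln(1/\delta))/n})$ of the probabilities (Talagrand, 1994). Every set of probability at least $\varepsilon$ contains a sample point, once $n$ exceeds a constant times $(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon$ (Blumer et al., 1989).

**Proof of theorem 2.2:** Write $f^{(t)}=\omega(u)\langle w_t,\phi_t(x)\rangle$.

For $t\ne t^*$ and unit $w$, the sets $\{u>1/2,\ y\langle w,\phi_t(x)\rangle\le-\gamma\}$ have probability at least $\gamma/2$. For each $t$ they form a class of VC dimension at most $D+1$. With probability $1-\delta/2$, all of them contain at least $\gamma n/4$ training points. The objective of machine $t$ at $w_t$ is then at least $(\gamma n/4)M\gamma\|w_t\|$, while at $0$ it equals $n$. Hence $\|w_t\|\le 4/(M\gamma^2)$, and

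$$\sum_{t\ne t^*}|\langle w_t,\phi_t(x)\rangle|\le\tfrac14\quad\text{for all }x.$$

The objective of machine $t^*$ at $w^*$ is at most $1/2$, so each hinge term at $w_{t^*}$ is at most $1/2$. The set $\{u\le1/2,\ y\langle w_{t^*},\phi_{t^*}(x)\rangle<1/2\}$ therefore contains no training point. With probability $1-\delta/2$ it has measure at most $\varepsilon/2$. Since the tag is independent, $y\langle w_{t^*},\phi_{t^*}(x)\rangle\ge1/2$ outside an event of probability $\varepsilon$. There $yF\ge\omega(u)/(4T)>0$. □

**Corollary 2.1** *Let $N\ge80$ and $1\le T\le N$, and consider the one-feature problem on tagged inputs from $\{-1,1\}^N$. The least $n$ for which some equal-weight ensemble of $T$ SVMs has expected error at most $1/4$ for every $j$ is*

$$\Theta(N/T+\log N).$$

*Learning the coefficients does not improve this order. Single machines, bagging with one kernel, and fixed combinations of least-squares machines all need $\Omega(N)$ examples.*

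**Proof:** The lower bounds follow from theorem 2.1. For the upper bound, split the coordinates into $T$ blocks of size at most $D=\lceil N/T\rceil$, and let $\phi_t(x)$ be block $t$. If $j$ is outside the block and $\|w\|=1$, then $Z=y\langle w,\phi_t(x)\rangle$ is symmetric with $EZ^2=1$ and $EZ^4\le3$. The Paley–Zygmund inequality gives $P(Z\le-1/2)\ge3/32$. Apply theorem 2.2 with $\gamma=3/32$, $B=\sqrt D$ and $\varepsilon=\delta=1/8$. □

Doubling the number of machines is thus worth as much as doubling the data, up to constants, until the information limit $\log N$ is reached. A separation also holds for standard kernels on single features, without tags.

**Theorem 2.3** *Consider the one-feature problem on $[-1,1]^N$. Let $p$ be odd, let $K^{(t)}(x,x')=(x_tx'_t)^p$ for $t=1,\dots,N$, and let $n^{2p}\le C<\infty$. If*

$$n\ge\max\left\{32\ln\frac{4N}{\delta},\ \frac{9\ln(2/\delta)}{\varepsilon}\left(\frac{128N}{\varepsilon}\right)^{1/(2p)}\right\},$$

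*then, with probability at least $1-\delta$, the equal-weight ensemble of these SVMs has error at most $\varepsilon$.*

**Proof:** Write $f^{(t)}=w_tx_t^p$ and $a=2\ln(2/\delta)/n$. With probability $1-\delta/2$, some training point has $a/2\le|x_j|<a$. All hinge terms of machine $j$ are nonincreasing in $w$. For $w<a^{-p}$, the right derivative of its objective is therefore at most $w-C(a/2)^p$, which is negative because $C\ge(2/a^2)^p$. Hence $w_j\ge a^{-p}$.

For $t\ne j$, the product $yx_t$ is uniform on $[-1,1]$. By Hoeffding's inequality, with probability $1-\delta/2$ every such $t$ has at least $n/8$ points with $yx_t\ge1/2$ and at least $n/8$ points with $yx_t\le-1/2$. Comparing the objective with its value at $0$ gives $|w_t|\le2^{p+3}$.

At a test point the terms $w_tyx_t^p$, $t\ne j$, are independent and centered. By Chebyshev's inequality their sum has absolute value at most $2^p\sqrt{128N/\varepsilon}$, with probability $1-\varepsilon/2$. With probability $1-\varepsilon/2$ we also have $|x_j|\ge\varepsilon/2$, and then machine $j$ contributes at least $(\varepsilon/(2a))^p$. The condition on $n$ makes this the larger quantity. □

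At fixed accuracy, linear SVMs ($p=1$) therefore need $O(\sqrt N)$ examples, and degree $p\approx\log N$ gives $O(\log N)$. Every single machine with a kernel fixed in advance needs $\Omega(N)$, including the one that uses the sum of the same kernels.

## 3. Model Selection with Fixed Coefficients

The results above need noiseless labels and assumptions on the distribution. To remove both, we show that an SVM can carry out an arbitrary computation on part of its sample. In particular, it can test a hypothesis and set the size of its own vote.

A *circuit* on a sample $S=((x_1,y_1),\dots,(x_m,y_m))$ is a sequence of $G$ gates with values in $\{-1,1\}$. Each gate is one of the following:

- an input $y_k\psi(x_k)$, where $k\le m$ and $\psi$ is any measurable function with values $\pm1$;
- the constant $1$;
- the negation of an earlier gate;
- the AND (minimum) of two earlier gates.

The labels are inputs, with $\psi\equiv1$, and a bit $\psi(x_k)$ costs a constant number of gates. A *circuit rule* with $T$ circuits has the form

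$$R_S(x)=\sum_{t=1}^T\sum_{g=1}^G B_{t,g}(S)\,h_{t,g}(x),\tag{5}$$

where $B_{t,g}$ is gate $g$ of circuit $t$ and the $h_{t,g}$ are fixed bounded measurable functions.

Write $-S$ for $S$ with all labels reversed. Every machine (1) is *odd*: replacing $S$ by $-S$ changes the sign of its output. For any rule $R$ define

$$R^\circ_S=y_1R_{y_1S}.$$

This rule is odd, and equals $R$ if $R$ is odd.

**Theorem 3.1** *Let $R$ be a circuit rule with $T$ circuits of $G\ge m$ gates each. Let $0<C<\infty$, $\tau>0$ and*

$$n\ge c\,G\ln(n/\delta)/\varepsilon .$$

*There are $T$ kernels of finite rank on tagged inputs, bounded by $2/C$, and a set $U\subset[0,1]$ of measure at least $1-\varepsilon$, with the following property. For every distribution, the training set of size $n$ can be coupled with an i.i.d. sample $S$ of size $m$ from that distribution so that, with probability at least $1-\delta$, the equal-weight ensemble of SVMs satisfies*

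$$\big|F(x,u)/\kappa-R_S^\circ(x)\big|\le\tau\qquad\text{for all }x\text{ and all }u\in U,$$

*for some $\kappa>0$ depending on the training set.*

The sample size depends on the size of one circuit and not on the number of circuits. The proof rests on two lemmas. The first writes a circuit as a convex program whose penalties are approximate absolute values. The second obtains such penalties from hinge losses with random signs.

Fix one circuit. Introduce a variable $v_g$ for each gate, a variable $a_g$ for each input gate, and one more variable $a_0$. For a constant $\Lambda\ge4$ put $r=a_0/\Lambda$. Associate three linear forms with each gate:

| gate $g$ | $(L_{g1},L_{g2},L_{g3})$ |
|---|---|
| input | $(a_g,\ r,\ -r)$ |
| constant | $(r,\ r,\ r)$ |
| negation of $g'$ | $(-v_{g'},\ -v_{g'},\ -v_{g'})$ |
| AND of $g',g''$ | $(v_{g'},\ v_{g''},\ -r)$ |

Call $\rho$ a *kink* if $\rho(z)=\max(p^+z,-p^-z)$ with $p^\pm\in[0.9,1.1]$. With $\lambda=1/10$, $0<\zeta\le1$ and kinks $\rho_{gl}$, define

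$$\Phi(a,v)=\tfrac12\|a-A\|^2+\zeta\Big[\sum_{g=1}^G\lambda^g\sum_{l=1}^3\rho_{gl}(v_g-L_{gl})+\tfrac12\lambda^{2G}\|v\|^2-\langle b,v\rangle\Big].\tag{6}$$

**Lemma 3.1** *Suppose that every coordinate of $A$ has absolute value in $[3,\Lambda-1]$, and that $|b_g|\le\lambda^{2G}$ for all $g$. Then the minimizer of $\Phi$ has $|a_0-A_0|\le\zeta$ and $v_g=rB_g$ for every $g$. Here $B_g$ is the value of gate $g$ when each input gate $g'$ is set to $\operatorname{sign}(A_0A_{g'})$.*

**Proof:** The bracket in (6) is Lipschitz in each coordinate of $a$, with constant at most $3.3\sum_g\lambda^g<1$. Hence $|a_g-A_g|\le\zeta$ at the minimizer, for $g=0$ and for all input gates. The signs of $a$ and $A$ therefore agree, and $0<|r|\le1<|a_g|$.

We argue by induction on $g$. If the claim holds for the earlier gates, the table shows that the median of $L_{g1},L_{g2},L_{g3}$ is $rB_g$. Suppose $v_g>rB_g$, and consider the left derivative of the bracket with respect to $v_g$.

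- At least two of the differences $v_g-L_{gl}$ are positive. Gate $g$ thus contributes at least $(1.8-1.1)\lambda^g=0.7\lambda^g$.
- The later gates contribute at least $-3.3\lambda^g/9>-0.4\lambda^g$.
- Since $v_g>-1$, the last two terms contribute at least $-2\lambda^{2G}\ge-0.2\lambda^g$.

The total is positive, which contradicts optimality. The case $v_g<rB_g$ is symmetric. □

For the second lemma, let $\nu$ be Poisson with mean $1$, let $\sigma_i,s_i$ be independent uniform signs, and put

$$\mathcal E(\theta)=\min_{o\in\mathbb R}\Big\{\tfrac12o^2+\sum_{i=1}^{\nu}\big(1-\sigma_i(o+s_i\theta)\big)_+\Big\}.\tag{7}$$

**Lemma 3.2** *There are absolute constants $\mu,c_0>0$ such that, for $q$ independent copies $\mathcal E_1,\dots,\mathcal E_q$, the function*

$$\rho(z)=\frac1{\mu q}\sum_{k=1}^q\ \lim_{h\downarrow0}\frac{\mathcal E_k(hz)-\mathcal E_k(0)}{h}$$

*is a kink with probability at least $1-4e^{-c_0q}$.*

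**Proof:** The function $\mathcal E$ is convex and $\nu$-Lipschitz. Let $d^+\ge d^-$ be its one-sided derivatives at $0$. Reversing all the $s_i$ shows that $d^+$ and $-d^-$ have the same law. Their common mean is $\mu=\frac12E(d^+-d^-)$.

With positive probability, $\nu=2$, $\sigma_1=\sigma_2=1$ and $s_1=-s_2$. For small $\theta$ the minimum in (7) is then attained at $o=1$, and $\mathcal E(\theta)=\frac12+|\theta|$. Hence $\mu>0$. Since $|d^\pm|\le\nu$, these variables have exponential moments. Chernoff's bound, applied to the averages of $d^+$ and of $-d^-$, completes the proof. □

**Proof of theorem 3.1:** The SVM with constant $C$ and kernel $K/C$ coincides with the SVM with constant $1$ and kernel $K$. We may therefore take $C=1$. Let $H\ge1$ bound all $|h_{t,g}|$, and set

$$q=\lceil c_1\ln(n/\delta)\rceil,\quad J=\lceil2n^2/\delta\rceil,\quad\Lambda=3^{J+1},\quad\zeta=\min\Big\{1,\frac{\tau}{TGH}\Big\},\quad\beta=\frac{\zeta\lambda^{2G}}{nH},$$

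where $c_1$ is a large absolute constant.

*Roles.* From each tag extract, independently, a uniform rank $j\in\{1,\dots,J\}$, two uniform signs $s,s'$, and a role. The roles are:

- $m$ *slots*, each of probability $q/n$;
- $q$ *buckets* for each of the $3G$ pairs $(g,l)$, each bucket of probability $1/n$;
- *output*, with the remaining probability.

Slots and buckets have total probability at most $4Gq/n\le\varepsilon$. Let $U$ be the set of output tags. All $T$ machines use the same roles.

*Kernels.* Fix a machine and drop the index $t$. Its weight vector is

$$w=\big(o,\ \eta a,\ \eta\sqrt\zeta\,\lambda^Gv\big),$$

where $o$ has one coordinate for each bucket and $\eta>0$ is chosen below. Treat the index $0$ as an input that reads example $1$ with $\psi_0\equiv1$. Define

$$f(x,u)=\begin{cases}
\eta^2\,3^j\sum_{g\text{ reads example }k}\psi_g(x)\,a_g&\text{in slot }k,\\[2pt]
s'\Big(o_e+s\,\eta^2\,\dfrac{\zeta\lambda^g}{\mu q}(v_g-L_{gl})\Big)&\text{in a bucket }e\text{ of }(g,l),\\[6pt]
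\eta^2\beta\sum_gh_g(x)\,v_g&\text{for output tags.}
\end{cases}\tag{8}$$

This is linear in $w$, so it defines a feature map and a kernel of finite rank. Apart from the entry $s'$ at $o_e$, all features are $O(\eta)$. The kernel is therefore bounded by $2$ for small $\eta$.

*The good event.* Require that all ranks be distinct, that every slot be occupied, and that the $q$ buckets of each pair $(g,l)$ yield a kink $\rho_{gl}$ as in lemma 3.2, with $\sigma_i=y_is_i'$.

The signs $\sigma_i$ are independent and uniform whatever the labels are. If the sample size were Poisson with mean $n$, the buckets would be independent copies of (7). Such a Poisson variable equals $n$ with probability at least $1/(3\sqrt n)$. The good event therefore fails with probability at most

$$n^2/J+m\exp(-q)+36\sqrt n\,G\exp(-c_0q)\le\delta .$$

This event is the same for all machines.

Let $S$ consist of the example of highest rank in each slot. If ranks coincide or a slot is empty, draw $S$ afresh. The selection uses only the tags, so $S$ is an i.i.d. sample. From now on assume the good event.

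For an input $g$ that reads example $k$, put

$$A_g=\sum_{i\text{ in slot }k}3^{j_i}y_i\psi_g(x_i).$$

The term of highest rank dominates this sum. Thus $3\le|A_g|\le\Lambda-1$, and $\operatorname{sign}A_g$ is the value of this input on $S$. In particular, $\operatorname{sign}A_0$ is the first label of $S$, which we denote by $y_1$. Also put $b_g=(\beta/\zeta)\sum_{i:\,u_i\in U}y_ih_g(x_i)$, so that $|b_g|\le\lambda^{2G}$.

*The limit of small $\eta$.* Minimize the SVM objective over $o$. This leaves a strictly convex function of $(a,v)$, in which each bucket contributes a term of the form (7).

Fix a bounded set of $(a,v)$. For small $\eta$, all slot and output points have $|f|<1$ on this set, so their hinge terms are affine. After subtracting a constant and dividing by $\eta^2$, the objective becomes

$$\tfrac12\|a-A\|^2+\tfrac12\zeta\lambda^{2G}\|v\|^2-\zeta\langle b,v\rangle+\sum_e\frac{\mathcal E_e(\eta^2\theta_e)-\mathcal E_e(0)}{\eta^2},\qquad\theta_e=\frac{\zeta\lambda^g}{\mu q}(v_g-L_{gl}),$$

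where $(g,l)$ is the pair to which bucket $e$ belongs. As $\eta\to0$ this converges to $\Phi$ uniformly on the bounded set. The convergence is also uniform over training sets, since $n$ points can fill the buckets with signs in only finitely many ways.

By lemma 3.1, the minimizer of $\Phi$ lies in a ball that does not depend on the sample. Moreover, $\Phi$ is strongly convex with modulus at least $\zeta\lambda^{2G}$. The SVM solution $(a,v)$ therefore converges to the minimizer of $\Phi$, uniformly over good training sets. Fix $\eta$ so that they differ by at most $\zeta/\Lambda$ in every coordinate, for all $T$ machines.

*The vote.* Put $r^*=A_0/\Lambda$. This number is common to all machines, has the sign of $y_1$, and satisfies $|r^*|\ge3/\Lambda$. Lemma 3.1 gives

$$\big|v^{(t)}_g-r^*B_{t,g}(y_1S)\big|\le2\zeta/\Lambda\le\zeta|r^*| .$$

Insert this in the last line of (8) and average over $t$. With $\kappa=\eta^2\beta|r^*|/T$ we obtain, for $u\in U$,

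$$|F(x,u)/\kappa-y_1R_{y_1S}(x)|\le\zeta TGH\le\tau .\qquad\square$$

**Corollary 3.1** *Let $\mathcal H$ be any class of $N$ classifiers that is closed under negation. Let $1\le T\le N$ and $0<C<\infty$, and put $G=c\lceil N/T\rceil\ln(N/\delta)/\varepsilon^2$. There is an equal-weight ensemble of $T$ SVMs on tagged inputs, trained on*

$$n=O\Big(\frac G\varepsilon\ln\frac{G}{\varepsilon\delta}\Big)$$

*examples, such that for every distribution, with probability at least $1-2\delta$,*

$$\operatorname{err}(F)\le\min_{h\in\mathcal H}\operatorname{err}(h)+2\varepsilon .$$

**Proof:** Take $m=\lceil2\ln(2N/\delta)/\varepsilon^2\rceil$, and divide $h_1,\dots,h_N$ evenly among $T$ circuits. Let $e_k$ be the number of mistakes of $h_k$ on $S$. A binary counter followed by a decoder computes the indicators of $e_k=0,\dots,e_k=m$ with $O(m)$ gates. Hence

$$R_S(x)=\sum_{k=1}^N3^{-(Ne_k+k)}h_k(x)$$

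is a circuit rule with at most $G$ gates per circuit.

The exponents are distinct, so the largest term determines the sign, and $|R_S|\ge\frac12 3^{-N(m+1)}$. This term belongs to a classifier with the fewest mistakes. Since $\mathcal H=-\mathcal H$, the sign of $R_S^\circ$ is also such a classifier. By Hoeffding's inequality its error is within $\varepsilon$ of the best, with probability $1-\delta$. Apply theorem 3.1 with $\tau=\frac14 3^{-N(m+1)}$. □

Closing a class under negation at most doubles its size. By theorem 2.1, the dependence on $N$ and $T$ is optimal in the worst case, up to logarithmic factors.

## 4. Other Machines

Theorem 3.1 uses the corner of the hinge loss and spends examples on computation. When $T$ is unrestricted, neither is necessary.

Call $V:\mathbb R\to[0,\infty)$ *admissible* if it is convex and nonincreasing, with $V(0)>\inf V$. The hinge, squared hinge, logistic and exponential losses are admissible. So is the loss of every machine considered by Evgeniou et al. (2000) that has a continuous concave dual cost on $[0,C]$ and does not always return zero.

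In the next theorem, a sample is an unordered set of $n$ examples with distinct inputs from a finite set $X$. A rule assigns a real number $R_S(x)$ to each sample $S$ and each $x\in X$ that does not occur in $S$.

**Theorem 4.1** *Let $V$ be admissible, $X$ finite and $n<|X|$. For every odd rule $R$ and every $\tau>0$, there is an equal-weight ensemble of machines (1), with kernels of rank at most one, such that $|F_S(x)-R_S(x)|\le\tau$ for all samples $S$ and all $x$ not occurring in $S$.*

For $\phi:X\to\mathbb R$, the machine with kernel $\phi(x)\phi(x')$ returns $w_\phi(S)\phi$ for a scalar $w_\phi(S)$. Comparison with $w=0$ gives $|w_\phi(S)|\le\sqrt{2nV(0)}$. The following lemma supplies the nonlinearity needed in the proof.

**Lemma 4.1** *The functions $S\mapsto w_\phi(S)$ span the space of all odd functions of $S$.*

**Proof:** Fix $S_0=\{(x_1,y_1),\dots,(x_n,y_n)\}$ and $I\subset\{2,\dots,n\}$. Let $\phi(x_1)=y_1$, let $\phi(x_i)=-My_i$ for $i\in I$, and let $\phi=0$ elsewhere. We compute the limit of $w_\phi(S)$ as $M\to\infty$.

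For $i\in I$, the objective contains $V(-Mw)$ if $(x_i,y_i)\in S$, and $V(Mw)$ if $(x_i,-y_i)\in S$. The term $V(-Mw)$ tends to infinity for $w>0$, tends to $\inf V$ for $w<0$, and is never below $\inf V$. The term $V(Mw)$ behaves symmetrically. If both kinds occur, the minimizer tends to $0$. If only one kind occurs, the minimizer tends to that of the remaining terms over $w\le0$ or $w\ge0$, respectively.

If $(x_1,y_1)\in S$, the remaining terms are $\frac12w^2+V(w)$ up to a constant, and their minimizer $w_0$ is positive by admissibility. If $x_1$ does not occur in $S$, they reduce to $\frac12w^2$. The case $(x_1,-y_1)\in S$ follows by oddness. The limit is therefore $w_0(\Gamma_I(S)-\Gamma_I(-S))$, where

$$\Gamma_I(S)=\mathbf 1\{(x_1,y_1)\in S\}\prod_{i\in I}\big(1-\mathbf 1\{(x_i,y_i)\in S\}\big).$$

The span is finite-dimensional and hence closed, so it contains this limit. Finally, $\sum_I(-1)^{|I|}\Gamma_I(S)=\mathbf 1\{S=S_0\}$. The span thus contains $\mathbf 1\{S=S_0\}-\mathbf 1\{S=-S_0\}$ for every $S_0$. □

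**Proof of theorem 4.1:** Let $\mathcal M$ be the closure of the set of rules computed by the ensembles in question. It contains $0$, and it is convex because machines may be repeated.

Fix $x_0\in X$, a map $\phi$ and a number $z>0$. Change $\phi(x_0)$ to $\pm M$. Give this machine weight $z/M$, and give the remaining weight to the zero kernel. At the test point $x_0$, which does not occur in $S$, the output is $\pm z\,w_\phi(S)$. At every other test point the output is $O(1/M)$.

Letting $M\to\infty$ shows that $\mathcal M$ contains every real multiple of the rule $w_\phi(S)\mathbf 1\{x=x_0\}$. Being convex, it contains the span of these rules. By lemma 4.1, that span consists of all odd rules. □

The theorem also holds for hard-margin SVMs if $\mathbf 1\{x=x'\}$ is added to each kernel. On distinct inputs, this addition gives the same predictions outside the sample as the admissible loss $\frac12(1-z)_+^2$.

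**Corollary 4.1** *Let $V$ be admissible, and let $\mathcal H$ be a class of VC dimension $d$ on a finite domain. There is an equal-weight ensemble of machines (1) on tagged inputs, trained on*

$$n=O\big((d+\ln(1/\delta))/\varepsilon\big)$$

*examples, that has error at most $\varepsilon$ with probability at least $1-\delta$, for every input distribution and every target in $\mathcal H$.*

**Proof:** The class $\mathcal H\cup-\mathcal H$ has VC dimension at most $2d+1$. Hanneke (2016) gives a deterministic rule $R$ with values $\pm1$ that learns such a class to error $\varepsilon/2$, with failure probability $\delta/3$, from the stated number of examples. The rule $R^\circ$ fails only if $R$ fails on $S$ or on $-S$.

Divide $[0,1]$ into $J\ge3n^2/(\varepsilon\delta)$ equal cells. On $X\times\{1,\dots,J\}$, define an odd rule that orders the examples by cell and applies $R^\circ$, and returns $0$ if two cells coincide. Apply theorem 4.1 with $\tau=1/2$. The training cells are distinct with probability at least $1-\delta/3$. A test tag avoids them with probability at least $1-\varepsilon/2$. □

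This is the optimal order of sample complexity for PAC learning.

## 5. Ensembles versus Single Machines

Dimension arguments are a standard way to show that kernel methods cannot adapt to relevant features (Ben-David et al., 2002; Warmuth & Vishwanathan, 2005; Kamath et al., 2020). The usual remedies add a step that compares the candidates using the labels. One may learn the kernel (Lanckriet et al., 2004), learn the voting coefficients (Evgeniou et al., 2000; Cortes et al., 2011), or keep only the best random projections (Cannings & Samworth, 2017). Our results show that, with suitable kernels, this step can be omitted. Each machine determines the size of its own output, and the sum performs the selection.

The gain depends on the loss. A fixed combination of least-squares machines is linear in the labels, so it obeys the same lower bound as one machine. The equivalences between ensembles and single machines known for ridge regression therefore have no general counterpart for SVMs. The gain also requires different kernels. Theorem 2.1 rules it out for bagging with one kernel, which is the case tested experimentally by Evgeniou et al. (2000).

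The factor $T$ is a ceiling on every problem, in the following sense. The span of the functions $K^{(t)}(x_i,\cdot)$ contains $F$, has dimension at most $nT$, and is built without labels. Minimizing the number of mistakes over this span on $O(nT/\varepsilon^2)$ fresh examples matches the expected error of the ensemble to within $\varepsilon$.

Several ingredients have precedents. Rescaling a kernel as in (4) is the conformal transformation of Amari and Wu (1999), used there for a different purpose. The assumption on useless blocks in theorem 2.2 is a small-ball condition in the sense of Mendelson (2015). Rifkin et al. (1999) characterized when an SVM has zero weight vector. Encoding circuits in convex programs goes back to the P-completeness of linear programming (Dobkin et al., 1979). The closest analogue of theorem 3.1 is the simulation of learning algorithms by gradient descent on specially built neural networks (Abbe & Sandon, 2020; Abbe et al., 2021). Here the simulation is done by separate convex problems with fixed features, and the gates are assembled from randomly drawn training points.

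## 6. Conclusions

We studied the statistical power of averages of separately trained kernel machines. The main findings are the following.

1. With tagged inputs, the best equal-weight ensemble of $T\le N$ SVMs learns the Boolean one-feature problem from $\Theta(N/T+\log N)$ examples. Learned coefficients do not improve the order.
2. For uniform continuous features, ordinary polynomial kernels and a large $C$ already give an exponential gain over every single machine with a fixed kernel.
3. With tags and designed kernels, $T$ SVMs simulate $T$ circuits at a sample cost nearly linear in the size of one. At fixed accuracy, this extends the trade between machines and examples to every finite class under arbitrary noise, up to logarithms.
4. On a finite domain, and for samples with distinct inputs, ensembles with any admissible loss approximate every odd rule outside the sample. Least-squares ensembles produce only rules that are linear in the labels.

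The constructions of sections 3 and 4 establish what is possible and are not practical proposals. Their kernels depend on the class and the sample size, they involve very different scales, and they assume exact optimization. In section 4 the number of machines is not controlled.

Two questions remain open. The first is whether standard normalized kernels, such as Gaussians on subsets of the features, give comparable gains with noisy labels. The second is whether a number of machines polynomial in $N$ and $k$ can learn disjunctions of $k$ out of $N$ features, under every distribution, from a number of examples polynomial in $k\log N$.

## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., & Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.

Abbe, E., & Sandon, C. (2020). On the universality of deep learning. *NeurIPS*.

Amari, S., & Wu, S. (1999). Improving support vector machine classifiers by modifying kernel functions. *Neural Networks, 12*.

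Ben-David, S., Eiron, N., & Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *JMLR, 3*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM, 36*.

Cannings, T. I., & Samworth, R. J. (2017). Random-projection ensemble classification. *JRSS B, 79*.

Cortes, C., Mohri, M., & Rostamizadeh, A. (2011). Ensembles of kernel predictors. *UAI*.

Dern, N., Cunningham, J. P., & Pleiss, G. (2025). Theoretical limitations of ensembles in the age of overparameterization. *ICML*.

Dobkin, D., Lipton, R. J., & Reiss, S. (1979). Linear programming is log-space hard for P. *Information Processing Letters, 8*.

Evgeniou, T., Pérez-Breva, L., Pontil, M., & Poggio, T. (2000). Bounds on the generalization performance of kernel machine ensembles. *ICML*.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *JMLR, 17*.

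Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., & Jordan, M. I. (2004). Learning the kernel matrix with semidefinite programming. *JMLR, 5*.

Larsen, K. G., & Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

LeJeune, D., Javadi, H., & Baraniuk, R. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.

Mendelson, S. (2015). Learning without concentration. *JACM, 62*.

Patil, P., & Du, J.-H. (2023). Generalized equivalences between subsampling and ridge regularization. *NeurIPS*.

Rifkin, R., Pontil, M., & Verri, A. (1999). A note on support vector machine degeneracy. *ALT*.

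Ruben, B. S., Tong, W. L., Chaudhry, H. T., & Pehlevan, C. (2025). No free lunch from random feature ensembles. *ICML*.

Soloff, J. A., Barber, R. F., & Willett, R. (2024). Bagging provides assumption-free stability. *JMLR, 25*.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability, 22*.

Warmuth, M. K., & Vishwanathan, S. V. N. (2005). Leaving the span. *COLT*.
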